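# Beyond Fourth Roots of Unity: Tight Dimension Bounds for Complex CountSketch on Real Data

Claude

*Autonomous unpublished manuscript*

## Abstract

`CountSketch` has one nonzero entry per column and needs $\Theta(k^2)$ rows for regression and low-rank approximation in dimension $k$. Complex `CountSketch` replaces its signs by fourth roots of unity, and higher roots do not lower its variance further. We show that on real data, with fully independent hashing, higher roots lower the sketch dimension by a polynomial factor. With $m$-th roots, at constant accuracy and success probability, sketch-and-solve regression needs $\Theta(k^2/m+k^{7/4})$ rows. Rank-$k$ Frobenius approximation from the row space of the sketch needs $\Theta(k^2/m+k^{3/2})$ rows. Spectral approximation with distortion $\kappa\ge4$ needs $\Theta(k^2/m+k^{3/2}+k^2/\kappa)$ rows. We also determine the dependence on the accuracy, with no logarithmic gaps. In large ambient dimension, the lower bounds hold for every oblivious sketch with one nonzero per column and these phases. The exponents $7/4$ and $3/2$ remain optimal when the nonzero entries are arbitrary complex numbers.

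## 1 Introduction

`CountSketch` (Charikar et al., 2004) multiplies each input coordinate by a random sign and adds it to one of $D$ buckets. It underlies input-sparsity algorithms for regression and low-rank approximation (Clarkson & Woodruff, 2017). Its weakness is its dimension. If two of $k$ essential coordinates share a bucket, a direction is lost, so the birthday paradox forces $D=\Omega(k^2)$ (Nelson & Nguyen, 2013b).

The paper *Variance Reduction in Sketching Algorithms via Complex Random Variables* (Anonymous) replaces the signs by fourth roots of unity. It proposes the resulting Complex `CountSketch` for regression and low-rank approximation, among other uses. Its spectral guarantee (Corollary 14 there) is again quadratic in the dimension. The authors prefer fourth roots because higher roots give the same variance, and they ask whether higher roots help with higher moments.

We ask the corresponding question for the sketch dimension: how many rows can any choice of complex entries save? Let the phases be $m$-th roots of unity, with $m=\infty$ denoting the whole circle. For real inputs and fully independent hashing, we prove the following.

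- **Spectral approximation.** For statistical dimension at most $k$ and distortion $\kappa\ge4$, it suffices to take $O(k^2/m+k^{3/2}+k^2/\kappa)$ rows (Theorem 4).
- **Regression.** Sketch-and-solve gives a $(1+\varepsilon)$-approximation for least squares and ridge regression with $O(k^2/m+k^{7/4}\varepsilon^{-1/4}+k/\varepsilon)$ rows (Theorem 6).
- **Low-rank approximation.** With $O(k^2/m+k^{3/2}+k/\varepsilon)$ rows, the real row space of the sketch contains a $(1+\varepsilon)$-approximate rank-$k$ solution in Frobenius norm (Theorem 7).
- **Matching lower bounds.** For large $k$, $\varepsilon\le1/100$ and ambient dimension at least $100k^2+k/\varepsilon$, every term above is necessary. This holds for all oblivious sketches with one nonzero per column and these phases, whatever the moduli and the dependence between columns (Theorem 8).

| One nonzero per column | Spectral approximation | Regression | Low-rank approximation |
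|---|---|---|---|
| Real signs or fourth roots | $k^2$ | $k^2$ | $k^2$ |
| $m$-th roots | $k^2$ | $k^2/m+k^{7/4}$ | $k^2/m+k^{3/2}$ |
| Best complex entries | $k^2$ | $k^{7/4}$ | $k^{3/2}$ |

Table 1: **Optimal number of rows on real data**, up to constant factors, for fixed $\kappa$, $\varepsilon$ and success probability. The first row follows from earlier work.

**Intuition behind our approach:** A complex bucket is a real plane. It stores two real coordinates without loss unless their phases are collinear, which has probability at most $2/m$. For large $m$, information is first lost through triple collisions, which appear at $D\approx k^{3/2}$.

Pairs still harm the conditioning. About $k^2/D$ pairs collide, so the smallest angle between colliding phases is $\theta\approx D/k^2$. Least squares can amplify a residual entry of size $k^{-1/2}$ by $\theta^{-2}$. This forces $\theta\gtrsim k^{-1/4}$, that is, $D\gtrsim k^{7/4}$. Low-rank approximation may use any left inverse of the sketch, and a suitable one avoids this amplification. The main work is to extend this picture from coordinate subspaces to all inputs.

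**Implications of our results:** Only the table of phases changes, and each nonzero of the input still updates one bucket. At constant accuracy, $m\approx k^{1/4}$ attains the optimum for regression and $m\approx k^{1/2}$ attains it for low-rank approximation. A phase is thus specified by $O(\log k)$ bits. In contrast, no choice of entries removes the quadratic dependence from a spectral guarantee with constant distortion.

**Organization of the paper:** Section 2 discusses earlier work and Section 3 defines the three tasks. Section 4 proves the upper and lower bounds, and Section 5 lists open questions. Appendix A proves three supporting lemmas.

## 2 Related Work

Following Clarkson & Woodruff (2017), Meng & Mahoney (2013) and Nelson & Nguyen (2013a) showed that `CountSketch` with $O(k^2)$ rows embeds a $k$-dimensional subspace with constant distortion. With the argument of Sarlós (2006), this gives $O(k^2+k/\varepsilon)$ rows for regression and low-rank approximation. Avron et al. (2017) replaced $k$ by the statistical dimension for ridge regression. For real subspace embeddings with one nonzero per column, Nelson & Nguyen (2013b) proved the quadratic lower bound, and Li & Liu (2022) made it tight in the accuracy and failure probability. We know of no earlier subquadratic worst-case bound for these tasks from an oblivious sketch with one nonzero per column.

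Far fewer rows suffice when a coordinate may update more buckets. Recent work on that model includes Camaño et al. (2025), Huang et al. (2026), Heidary (2026) and Beretta et al. (2026). The last of these obtains injectivity with $O(k)$ rows and $O(\sqrt{\log k})$ nonzeros per column. Our bounds concern the one-bucket model and do not improve on those row counts.

Complex randomness reduces variance in tensor-structured estimators (Wacker et al., 2024; Meyer & Avron, 2026; Sharma et al., 2026). For sketch-and-solve with dense embeddings, Epperly & Webber (2026) find only a small difference between the real and complex cases. With one nonzero per column and real data, we find a polynomial difference.

Our proofs use several known ideas. The split into rows of high and low leverage comes from Clarkson & Woodruff (2017), and Bourgain et al. (2015) showed that `CountSketch` works well when all leverage scores are small. Our repeated selection of high-leverage rows is related to Dunagan & Vempala (2004) and Cohen et al. (2015), although here the collisions of the sketch drive the selection. We remove the matrix size from a tail bound by the device of Hsu et al. (2012) and Minsker (2017). The lower bounds start from the random coordinate subspaces of Nelson & Nguyen (2013b). A $k/\varepsilon$ term is familiar for general sketches (see Epperly & Webber, 2026), and we prove the version we need.

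## 3 Preliminaries

**Notation:** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $P^+$ for the pseudoinverse. The matrix $P_J$ consists of the columns of $P$ indexed by $J$. A best rank-$k$ approximation of $A$ is denoted by $A_k$. Throughout, $k\ge1$ is an integer, $1/\infty=0$, and all implied constants are absolute.

**Definition 1** (`CountSketch` of order $m$)**.** Let $m\in\{2,3,\dots\}\cup\{\infty\}$. Column $j$ of $C\in\mathbb C^{D\times d}$ has a single nonzero entry $s(j)$, in row $h(j)$. The bucket $h(j)$ is uniform on $[D]$. The phase $s(j)$ is uniform on the $m$-th roots of unity, or on the unit circle if $m=\infty$. All these variables are independent.

The case $m=2$ is `CountSketch`, and $m=4$ is Complex `CountSketch`. For any complex sketch $C$, put
$$S=\begin{pmatrix}\operatorname{Re}C\\ \operatorname{Im}C\end{pmatrix}\in\mathbb R^{2D\times d},\qquad G=S^\top S=\operatorname{Re}(C^*C),$$
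and let $z_j$ be column $j$ of $S$. Then $\|Cv\|=\|Sv\|$ for real $v$. In Definition 1, the $z_j$ are independent unit vectors with
$$\mathbb E z_j=0,\qquad \mathbb E z_jz_j^\top\preceq I/D.\tag{1}$$

**Definition 2** (Admissible input)**.** Let $A\in\mathbb R^{d\times n}$, $K=A^\top A$ and $\lambda\ge0$. The pair $(A,\lambda)$ is *$k$-admissible* if $K+\lambda I\succ0$ and the statistical dimension $\operatorname{Tr}(K(K+\lambda I)^{-1})$ is at most $k$.

**Definition 3** (Three tasks)**.** Success of a sketch has the following meanings.

- **(S) Spectral approximation.** Given a $k$-admissible $(A,\lambda)$, some $\alpha>0$ satisfies
$$\alpha(K+\lambda I)\preceq A^\top GA+\lambda I\preceq\kappa^2\alpha(K+\lambda I).$$
- **(R) Regression.** Given a $k$-admissible $(A,\lambda)$ and $b\in\mathbb R^d$, let $f(x)=\|Ax-b\|^2+\lambda\|x\|^2$. Every minimizer $\hat x$ of $\|C(Ax-b)\|^2+\lambda\|x\|^2$ over $x\in\mathbb R^n$ satisfies $f(\hat x)\le(1+\varepsilon)\min f$.
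- **(L) Low-rank approximation.** Given any real $A$ with $d$ rows, some $\tilde A$ of rank at most $k$, with rows in the row space of $SA$, satisfies $\|A-\tilde A\|_F^2\le(1+\varepsilon)\|A-A_k\|_F^2$.

In (L), the best $\tilde A$ is found by projecting $A$ onto that row space and truncating the SVD. The three dimensions we will establish are
$$D_{\rm S}=\frac{k^2}{m}+k^{3/2}+\frac{k^2}{\kappa},\qquad D_{\rm R}=\frac{k^2}{m}+\frac{k^{7/4}}{\varepsilon^{1/4}}+\frac k\varepsilon,\qquad D_{\rm L}=\frac{k^2}{m}+k^{3/2}+\frac k\varepsilon .$$

We use one result from matrix concentration.

**Lemma 1** (Tropp, 2011, Lemmas 2.1 and 3.2)**.** *Let $\Delta_j$ be a finite martingale difference sequence of symmetric $n\times n$ matrices with $\|\Delta_j\|\le1$. Put $Y=\sum_j\Delta_j$ and $V=\sum_j\mathbb E_{j-1}\Delta_j^2$. For every $\vartheta>0$,*
$$\mathbb E\operatorname{Tr}\exp\big(\vartheta Y-(e^\vartheta-\vartheta-1)V\big)\le n.$$

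## 4 Analysis of Complex CountSketch of Order $m$

In Sections 4.1–4.3, $C$ is the sketch of Definition 1.

### 4.1 Spectral Approximation

Fix a $k$-admissible $(A,\lambda)$. We will compare $G$ with a block diagonal matrix that records only the collisions between important rows. A collision can make other rows important, so we select these rows adaptively.

For $T\subseteq[d]$ and $j\notin T$, define the leverage of row $j$ after deleting $T$ by
$$\ell_j(T)=\sup_{x:\,(Ax)_j\ne0}\ \frac{(Ax)_j^2}{\sum_{i\notin T}(Ax)_i^2+\lambda\|x\|^2},$$
with value $0$ for a zero row.

**Definition 4** (Exposure process)**.** Put $N=192k$ and start from $H=\emptyset$. At every stage, $T$ is the set of indices in $H$ that share a bucket with another index in $H$. While $|H|<N$ and some $j\notin H$ has $\ell_j(T)>1/96$, add the smallest such $j$ to $H$ and reveal $z_j$. Indices outside the final $H$ are called *light*.

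Each index is chosen before its column is seen. We may therefore generate the revealed columns as an initial segment of an i.i.d. sequence $\xi_1,\dots,\xi_N$. Let $\mathcal F$ be the $\sigma$-field of this sequence. Given $\mathcal F$, the light columns are independent and have their original law.

Let $\Gamma$ agree with $G$ on $H\times H$ and with the identity elsewhere. Define
$$X=G-\Gamma,\qquad M=A^\top\Gamma A+\lambda I,\qquad W=AM^{-1/2},$$
the last whenever $M\succ0$. For an angle threshold $0<t\le1$, put
$$p_t=\frac{k^2t+k^2/m+k^{3/2}}{D}.$$

**Lemma 2** (Revealed columns)**.** *There are an event $\mathcal E$ and a nonnegative diagonal matrix $B$, both $\mathcal F$-measurable, such that $\Pr[\mathcal E^c]=O(p_t)$ and the following hold.*

1. *On $\mathcal E$, we have $\frac{t^2}{2}I\preceq\Gamma\preceq2I$, $\ \Gamma^{-1}\preceq I+B$, and $(\Gamma-I)\Gamma^{-1}(\Gamma-I)\preceq B$.*
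2. *On $\mathcal E$, we have $W^\top\Gamma W\preceq I$ and $\operatorname{Tr}(W^\top\Gamma W)\le2k$. Every light row $w_j$ of $W$ has $\|w_j\|^2\le1/96$.*
3. *For every $i\in[d]$, we have $\mathbb E[\mathbf 1_{\mathcal E}B_{ii}]=O(k/(Dt))$.*

**Lemma 3** (Light columns)**.** *On $\mathcal E$, all $\mathcal F$-measurable real matrices $P,Q$ with $d$ rows satisfy*
$$\mathbb E\big[\|P^\top XQ\|_F^2\mid\mathcal F\big]\le\frac4D\operatorname{Tr}(P^\top\Gamma P)\operatorname{Tr}(Q^\top\Gamma Q).\tag{2}$$
*Also, on $\mathcal E$, we have $\Pr\big[\|W^\top XW\|>\tfrac12\mid\mathcal F\big]=O(k^{3/2}/D)$.*

These lemmas are proved in Appendices A.1 and A.2. Together they show that the event
$$\mathcal G=\mathcal E\cap\{\|W^\top XW\|\le\tfrac12\}$$
fails with probability $O(p_t)$.

**Theorem 4** (Spectral approximation)**.** *Let $(A,\lambda)$ be $k$-admissible and $0<t\le1$. Except with probability $O(p_t)$,*
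$$\frac{t^2}{4}(K+\lambda I)\preceq A^\top GA+\lambda I\preceq3(K+\lambda I).\tag{3}$$
*In particular, for $\kappa\ge4$, task (S) fails with probability $O(D_{\rm S}/D)$.*

*Proof.* On $\mathcal G$ we have $A^\top GA+\lambda I=M^{1/2}(I+W^\top XW)M^{1/2}$, and hence
$$\tfrac12M\preceq A^\top GA+\lambda I\preceq\tfrac32M.\tag{4}$$
Lemma 2(1) gives
$$\tfrac{t^2}{2}(K+\lambda I)\preceq M\preceq2(K+\lambda I).\tag{5}$$
These imply (3). For the last claim, take $t=4/\kappa$. □

**Remark 5** (Fourth roots and real data)**.** For $m=4$, the matrix $S$ is exactly a real `CountSketch` with $2D$ rows, so fourth roots cannot change an exponent in these tasks. The restriction to real vectors is also essential. Over $\mathbb C$, any two columns in one bucket are linearly dependent.

### 4.2 Regression

**Theorem 6** (Sketch-and-solve)**.** *For $0<\varepsilon\le1$, every $k$-admissible $(A,\lambda)$ and every $b\in\mathbb R^d$, task (R) fails with probability $O(D_{\rm R}/D)$.*

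*Proof.* We bound the expected excess cost on $\mathcal G$, and then choose $t$ to balance it against the chance of a smaller angle.

Let $x^*$ minimize $f$ and put $r=b-Ax^*$. Then $A^\top r=\lambda x^*$ and $\|r\|^2\le f(x^*)$. On $\mathcal G$ the sketched minimizer is unique, and its normal equations give
$$(A^\top GA+\lambda I)(\hat x-x^*)=A^\top(G-I)r.$$
Equivalently,
$$M^{1/2}(\hat x-x^*)=(I+W^\top XW)^{-1}W^\top(G-I)r.$$
The excess cost equals $(\hat x-x^*)^\top(K+\lambda I)(\hat x-x^*)$. By (5) and the identity $G-I=(\Gamma-I)+X$,
$$f(\hat x)-f(x^*)\le\frac{16}{t^2}\Big(\|W^\top(\Gamma-I)r\|^2+\|W^\top Xr\|^2\Big).$$

Since $\|W^\top\Gamma^{1/2}\|\le1$, the first term in parentheses is at most $r^\top Br$. By Lemma 2(3), its expectation on $\mathcal E$ is $O(k/(Dt))\|r\|^2$. By (2), the second term has conditional expectation at most $16k\|r\|^2/D$. Therefore
$$\mathbb E\big[\mathbf 1_{\mathcal G}\,(f(\hat x)-f(x^*))\big]=O\Big(\frac{k}{Dt^3}\Big)f(x^*).$$
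By Markov's inequality, the failure probability is
$$O\left(\frac1D\Big(\frac{k^2}{m}+k^{3/2}+k^2t+\frac{k}{\varepsilon t^3}\Big)\right).$$
Taking $t=\min\{1,(k\varepsilon)^{-1/4}\}$ proves the theorem. □

### 4.3 Low-Rank Approximation

The usual analysis reduces low-rank approximation to sketch-and-solve regression, which would cost $k^{7/4}$ rows. We use a different left inverse of the sketch.

**Theorem 7** (Low-rank approximation)**.** *For $0<\varepsilon\le1$ and every real $A$, task (L) fails with probability $O(D_{\rm L}/D)$.*

*Proof.* We build an approximate left inverse $L_1$ that admits little noise, and correct its defect with an exact left inverse $L_2$.

Append zero rows so that $d\ge2k$. Let $U$ and $U'$ hold the first $k$ and $2k$ left singular vectors in a full SVD of $A$. Put
$$R=(I-UU^\top)A,\qquad R'=(I-U'U'^\top)A,\qquad\mu=\|R\|_F^2/k,\qquad t=k^{-1/2}.$$
Then $\|R\|_F=\|A-A_k\|_F$, $\ \|R'\|^2\le\mu$, and $p_t=O(D_{\rm L}/D)$.

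**Three likely events.** If $R'\ne0$, then $(R',\mu)$ is $k$-admissible. So Theorem 4 gives, except with probability $O(p_t)$,
$$\|SR'\|^2\le6\mu.\tag{6}$$
This is trivial if $R'=0$.

Next, run the exposure process for the $2k$-admissible pair $(U',0)$. From now on, $\Gamma,X,W,B,\mathcal F,\mathcal E,\mathcal G$ refer to this run. The event $\mathcal G$ fails with probability $O(p_t)$.

Finally, on $\mathcal E$ let $\Sigma=U^\top\Gamma^{-1}U$. Lemma 2 gives
$$\operatorname{Tr}\Sigma\le k+\operatorname{Tr}(U^\top BU),\qquad \mathbb E[\mathbf 1_{\mathcal E}\operatorname{Tr}(U^\top BU)]=k\cdot O(k^{3/2}/D).$$
Hence the $\mathcal F$-measurable event $\mathcal E'=\mathcal E\cap\{\operatorname{Tr}\Sigma\le2k\}$ fails with probability $O(p_t)$.

**The left inverse.** On $\mathcal G$, define
$$L_1=U^\top\Gamma^{-1}S^\top,\qquad L_2=U^\top U'(SU')^+,\qquad F=U^\top\Gamma^{-1}XU.$$
Since $S^\top S=\Gamma+X$ and $U^\top R=0$,
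$$L_1SU=I+F,\qquad L_1SR=U^\top\Gamma^{-1}XR.$$
By (4), $SU'$ is injective, so $L_2SU=I$ and $L_2SR=L_2SR'$. Lemma 2(2) implies $WW^\top\preceq\Gamma^{-1}$. Together with (4), this gives
$$L_2L_2^\top=U^\top U'(U'^\top GU')^{-1}U'^\top U\preceq2U^\top WW^\top U\preceq2\Sigma.\tag{7}$$

Set $L=L_1-FL_2$, so that $LSU=I$. The matrix $\tilde A=ULSA$ has rank at most $k$ and rows in the row space of $SA$. Since $A-\tilde A=R-ULSR$,
$$\|A-\tilde A\|_F^2=\|R\|_F^2+\|LSR\|_F^2.$$

**The error.** By (6) and (7),
$$\|LSR\|_F^2\le\Xi:=2\|U^\top\Gamma^{-1}XR\|_F^2+24\mu\|F\Sigma^{1/2}\|_F^2.$$
The variable $\Xi$ is defined on all of $\mathcal E$. Apply (2) with $P=\Gamma^{-1}U$, first with $Q=R$ and then with $Q=U\Sigma^{1/2}$. On $\mathcal E'$ this gives
$$\mathbb E[\Xi\mid\mathcal F]\le\frac{16}{D}\|R\|_F^2\operatorname{Tr}\Sigma+\frac{192\mu}{D}(\operatorname{Tr}\Sigma)^2\le\frac{800k}{D}\|R\|_F^2.$$
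Thus $\Pr[\mathcal E'\text{ and }\Xi>\varepsilon\|R\|_F^2]\le800k/(\varepsilon D)$. A union bound finishes the proof. □

### 4.4 Lower Bounds

**Theorem 8** (Optimality)**.** *There are absolute constants $c,k_0>0$ with the following property. Let $k\ge k_0$, $\kappa\ge4$, $0<\varepsilon\le1/100$ and $d\ge100k^2+k/\varepsilon$. Let $C\in\mathbb C^{D\times d}$ be any random matrix, independent of the input, with at most one nonzero per column. If $m<\infty$, assume that every entry is a real multiple of an $m$-th root of unity.*

*If $C$ succeeds in task (S), (R) or (L) with probability at least $2/3$ on every input, then $D\ge cD_{\rm S}$, $D\ge cD_{\rm R}$ or $D\ge cD_{\rm L}$, respectively. For (S) and (R), inputs with $\lambda=0$ suffice.*

We use the following birthday bound, proved in Appendix A.3.

**Lemma 9.** *There is an absolute constant $c_1>0$ such that the following holds for all large $k$, all $d\ge100k^2$ and $j\in\{2,3\}$. Suppose that at least half of $[d]$ is partitioned into at most $q$ classes, where $q^{j-1}\le c_1k^j$. Then a uniformly random $k$-subset of $[d]$ contains $j$ indices from one class with probability at least $0.99$.*

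*Proof of Theorem 8.* It suffices to bound $D$ below by a constant multiple of each summand. Let $J$ be a uniformly random $k$-subset of $[d]$, independent of $C$. We build random inputs from $J$, and the sketch must succeed on them with probability at least $2/3$. Each contradicting estimate will hold for every fixed realization of $C$. Zero columns are assigned an arbitrary bucket and phase.

**Step 1: each task requires $S_J$ to be injective with probability at least $2/3$.** For (S) and (R), take $A=I_J$, $\lambda=0$ and $b=0$.

For (L), let $A$ be diagonal, with entries $\sigma\ge1$ on $J$ and $1$ elsewhere. Write $\tilde A=PA$. Success means that some $P$ of rank at most $k$, with rows in the row space of $S$, satisfies
$$\sigma^2\|(I-P)_J\|_F^2+\|(I-P)_{J^c}\|_F^2\le(1+\varepsilon)(d-k).$$
The sets of such $P$ are compact and decrease as $\sigma$ grows. So with probability at least $2/3$, one $P$ works for all $\sigma$. It has $P_J=I_J$, and by the rank bound its rows outside $J$ vanish. Its remaining rows have the form $LS$, where
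$$LS_J=I,\qquad\|LS_{J^c}\|_F^2\le\varepsilon d.\tag{8}$$

**Step 2: the terms $k^{3/2}$, $k^2/m$ and $k^2/\kappa$.** Three columns of $S$ in one bucket lie in a plane and are dependent. Lemma 9 with $j=3$ and $q=D$, together with Step 1, gives $D=\Omega(k^{3/2})$.

For finite $m$, two columns with the same bucket and the same root of unity are dependent. Taking $j=2$ and $q=mD$ gives $D=\Omega(k^2/m)$.

For (S), divide the directions modulo $\pi$ in each bucket into $\lceil\pi\kappa\rceil$ equal arcs. Suppose that $S_J$ is injective and that $i,j\in J$ share a bucket and an arc. Then
$$\sigma_{\min}(S_J)\le\operatorname{dist}(z_i,\mathbb Rz_j)<\|z_i\|/\kappa\le\sigma_{\max}(S_J)/\kappa,$$
so (S) fails for $A=I_J$. Lemma 9 gives $D=\Omega(k^2/\kappa)$.

**Step 3: the term $k/\varepsilon$.** Suppose $D\le c_2k/\varepsilon$ for a small constant $c_2$, so that $d\ge800D$. Let $\rho_i$ be the diagonal entries of the orthogonal projector onto the row space of $S$. Their sum is at most $2D$, so at most $d/200$ of them exceed $400D/d$. By Markov's inequality, with probability at least $0.99$, at least $k/2$ indices $i\in J$ have $\rho_i\le400D/d$.

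A vector in the row space whose $i$-th entry is $1$ has squared norm at least $1/\rho_i$. On the event above, every $L$ with $LS_J=I$ therefore satisfies
$$\|LS_{J^c}\|_F^2\ge\frac k2\Big(\frac{d}{400D}-1\Big)\ge\frac{kd}{1600D}.\tag{9}$$
For small $c_2$ this contradicts (8), which settles (L).

For (R), take $A=I_J$. Let $b$ vanish on $J$ and equal a standard Gaussian vector $g$ on $J^c$. Success requires $S_J$ to be injective and
$$\|S_J^+S_{J^c}g\|^2\le\varepsilon\|g\|^2.$$
We have $\|g\|^2\le100d$ with probability at least $0.99$. For any $P$ with $\|P\|_F=1$ and any $u>0$,
$$\Pr[\|Pg\|^2\le u]\le e^{1/2}\,\mathbb Ee^{-\|Pg\|^2/(2u)}=e^{1/2}\det(I+P^\top P/u)^{-1/2}\le\sqrt{eu}.$$
Take $u=10^{-5}$ and apply (9) with $L=S_J^+$. For small $c_2$, the success probability is at most $0.03$, a contradiction.

**Step 4: the term $k^{7/4}\varepsilon^{-1/4}$.** We may assume $\varepsilon k\ge1$, since otherwise this term is at most $k/\varepsilon$. Suppose $D\le c_3k^{7/4}\varepsilon^{-1/4}$ for a small constant $c_3$.

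Let $b$ have independent uniform signs on $J$ and zeros elsewhere. Let the $k-1$ columns of $A$ be an orthonormal basis for the vectors that are supported on $J$ and orthogonal to $b$. The optimal cost is $k$.

By Step 1, with probability at least $1/3$, the sketch succeeds on this input and $S_J$ is injective. Call this event $\mathcal A$. On $\mathcal A$, every bucket contains at most two indices of $J$. The residual $r=b-A\hat x$ is supported on $J$, and for some scalar $\nu$,
$$\|r-b\|^2\le\varepsilon k,\qquad(Gr)_i=\nu b_i\quad(i\in J).\tag{10}$$
The second relation is the normal equation $A^\top Gr=0$.

Let $a$ be a median of $\|z_1\|,\dots,\|z_d\|$. Call $i$ *long* if $\|z_i\|\ge a$ and *short* if $\|z_i\|\le a$. We bound $\nu$ from below using a long index, and then find a large entry of $r$ at a short index.

*A long index.* By Chebyshev's inequality, $J$ contains at least $0.4k$ long indices, except with probability $O(1/k)$. When $S_J$ is injective, they occupy at least $0.2k$ buckets.

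Call a bucket *aligned* if it contains one index of $J$, or two indices $i,j$ with $b_ib_j\langle z_i,z_j\rangle\ge0$. Given $J$, the occupied buckets are aligned independently, each with probability at least $1/2$. Outside a further event of probability $O(1/k)$, at least $0.05k$ aligned buckets contain a long index.

By (10), at most $4\varepsilon k\le0.04k$ indices of $J$ have $b_ir_i<1/2$. Some aligned bucket thus contains a long index $i$ and none of these exceptional indices. Let $j$ be its other index, omitting that term if there is none. Then
$$\nu=b_i(Gr)_i=\|z_i\|^2\,b_ir_i+b_ib_j\langle z_i,z_j\rangle\,b_jr_j\ge a^2/2.\tag{11}$$

*A short pair.* Put $t=\frac13(\varepsilon k)^{-1/4}$. Classify the short indices by bucket and by $\lceil\pi/t\rceil$ equal arcs of directions modulo $\pi$. There are $O(c_3k^2)$ classes.

Choose eight disjoint random groups of size $\lfloor k/8\rfloor$ in $J$. For small $c_3$, Lemma 9 shows that, except with probability $0.08$, each group contains a pair from one class. The eight pairs have independent signs. Except with probability $2^{-8}$, one of them satisfies
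$$b_ib_j\langle z_i,z_j\rangle=-\|z_i\|\|z_j\|\cos\theta,\qquad0\le\theta\le t.$$
On $\mathcal A$, these two columns are nonzero, $\theta>0$, and their bucket contains no other index of $J$. Solving the two equations in (10) for this bucket and using (11) gives
$$b_ir_i=\frac{\nu}{\sin^2\theta}\left(\frac1{\|z_i\|^2}+\frac{\cos\theta}{\|z_i\|\|z_j\|}\right)\ge\frac1{2t^2}=4.5\sqrt{\varepsilon k}.$$
However, (10) also gives $b_ir_i\le1+\sqrt{\varepsilon k}\le2\sqrt{\varepsilon k}$. Thus $\Pr[\mathcal A]\le0.08+2^{-8}+O(1/k)$. For large $k$ this is below $1/3$, a contradiction. □

**Remark 10** (Tensor sketches)**.** The Complex `TensorSketch` and Complex `Recursive TensorSketch` matrices of Anonymous also have one fourth root of unity in each column. Under the size assumptions of Theorem 8, they need $\Omega(k^2)$ rows for all three tasks on general real inputs. Our hard inputs need not consist of tensor powers.

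## 5 Conclusion

We determined, up to constant factors, how many rows an oblivious sketch with one complex nonzero per column needs for three tasks on high-dimensional real data. All orders $m\ge3$ give the same variance for an inner product. Larger orders nevertheless lower the exponent from $2$ to $7/4$ for sketch-and-solve regression, and to $3/2$ for low-rank approximation.

Three questions remain.

- The $k^{7/4}$ lower bound concerns the minimizer of the sketched objective. Can another estimator that sees only $CA$ and $Cb$ succeed with $O(k^{3/2})$ rows?
- The upper bounds use independent columns. Do they extend to limited independence, or to `TensorSketch` with high-order roots?
- A quaternion bucket can hold four real coordinates. What are the three exponents in that case?

## References

Anonymous. Variance reduction in sketching algorithms via complex random variables. Manuscript under double-blind review.

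H. Avron, K. L. Clarkson, and D. P. Woodruff. Sharper bounds for regularized data fitting. In *APPROX/RANDOM*, 2017.

L. Beretta, S. Bombari, M. Glasgow, R. A. Meyer, K. Shin, and D. P. Woodruff. Optimal injectivity of the SparseStack. arXiv:2611.12867, 2026.

J. Bourgain, S. Dirksen, and J. Nelson. Toward a unified theory of sparse dimensionality reduction in Euclidean space. *Geometric and Functional Analysis*, 25, 2015.

C. Camaño, E. N. Epperly, R. A. Meyer, and J. A. Tropp. Faster linear algebra algorithms with structured random matrices. arXiv:2508.21189, 2025.

M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. *Theoretical Computer Science*, 312(1), 2004.

K. L. Clarkson and D. P. Woodruff. Low-rank approximation and regression in input sparsity time. *Journal of the ACM*, 63(6), 2017. Preliminary version in *STOC*, 2013.

M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. In *ITCS*, 2015.

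J. Dunagan and S. Vempala. Optimal outlier removal in high-dimensional spaces. *Journal of Computer and System Sciences*, 68(2), 2004.

E. N. Epperly and R. J. Webber. Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096, 2026.

D. Heidary. SparseStack is an optimal oblivious subspace embedding. arXiv:2609.02978, 2026.

D. Hsu, S. M. Kakade, and T. Zhang. Tail inequalities for sums of random matrices that depend on the intrinsic dimension. *Electronic Communications in Probability*, 17, 2012.

H. Huang, M. Rudelson, and K. Tikhomirov. Well-invertible column subsets of sparse matrices are rare. arXiv:2607.05384, 2026.

Y. Li and M. Liu. Lower bounds for sparse oblivious subspace embeddings. In *PODS*, 2022.

X. Meng and M. W. Mahoney. Low-distortion subspace embeddings in input-sparsity time and applications to robust linear regression. In *STOC*, 2013.

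R. A. Meyer and H. Avron. Hutchinson's estimator is bad at Kronecker-trace-estimation. *SIAM Journal on Matrix Analysis and Applications*, 47(1), 2026.

S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. *Statistics & Probability Letters*, 127, 2017.

J. Nelson and H. L. Nguyen. OSNAP: Faster numerical linear algebra algorithms via sparser subspace embeddings. In *FOCS*, 2013a.

J. Nelson and H. L. Nguyen. Sparsity lower bounds for dimensionality reducing maps. In *STOC*, 2013b.

T. Sarlós. Improved approximation algorithms for large matrices via random projections. In *FOCS*, 2006.

A. Sharma, M. A. Khan, R. Pratap, and K. Kang. Improving TensorSketch using complex random variables. arXiv:2608.10523, 2026.

J. A. Tropp. Freedman's inequality for matrix martingales. *Electronic Communications in Probability*, 16, 2011. arXiv:1101.3039.

J. Wacker, M. Kanagawa, and M. Filippone. Improved random features for dot product kernels. *Journal of Machine Learning Research*, 25, 2024.

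## A Proofs of supporting lemmas

### A.1 Proof of Lemma 2

**Angles.** Fix one column and draw another in the same bucket. Their inner product is $\cos\theta$, where $e^{i\theta}$ is a uniform phase of order $m$. For all $u>0$,
$$\Pr[\sin\theta=0]\le2/m,\qquad\Pr[0<|\sin\theta|\le u]\le2u.\tag{12}$$
For $m=\infty$, this follows from $\frac2\pi\arcsin u\le u$ on $[0,1]$. For finite $m$, at most two phases have $\sin\theta=0$. Any other phase has $\theta$ at distance $l\pi/m$ from $\pi\mathbb Z$ for an integer $l\ge1$, and then $|\sin\theta|\ge2l/m$. Each value of $l$ has probability at most $4/m$, which proves (12). Integrating gives
$$\mathbb E\big[\sin^{-2}\theta\;\mathbf 1_{|\sin\theta|\ge t}\big]\le\int_0^{t^{-2}}2y^{-1/2}\,dy=\frac4t.\tag{13}$$

**The event.** Let $\mathcal E$ be the event that, among $\xi_1,\dots,\xi_N$:

- fewer than $N/2$ share a bucket with another;
- no three share a bucket;
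- any two in the same bucket have $|\sin\theta|\ge t$.

Markov's inequality, union bounds and (12) give
$$\Pr[\mathcal E^c]\le\frac{2N}{D}+\frac{N^3}{D^2}+\frac{N^2}{D}\Big(\frac1m+t\Big).$$
This is $O(p_t)$ if $D\ge k^{3/2}$. Otherwise $p_t\ge1$ and the claim is trivial.

**Part 1.** On $\mathcal E$, the matrix $\Gamma$ is the identity outside $T$. On $T$ it splits into $2\times2$ blocks with eigenvalues $1\pm\cos\theta$, which lie in $[\frac12\sin^2\theta,\,2]$. Set $B_{ii}=2/\sin^2\theta$ for both indices of each block. Set $B_{ii}=0$ for $i\notin T$, and $B=0$ off $\mathcal E$. The three claims follow block by block.

**Part 2.** The definition of $W$ gives $W^\top\Gamma W\preceq I$. The trace of this matrix is $\sum\gamma/(\gamma+\lambda)$, summed over the eigenvalues $\gamma$ of $A^\top\Gamma A$. Since $A^\top\Gamma A\preceq2K$, the trace is at most $2k$.

Let $a_i^\top$ be row $i$ of $A$, and put $K'=\sum_{i\notin T}a_ia_i^\top\preceq K$. Then $\ell_j(T)=a_j^\top(K'+\lambda I)^+a_j$. By monotonicity of eigenvalues,
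$$\sum_{j\notin T}\ell_j(T)=\operatorname{Tr}\big(K'(K'+\lambda I)^+\big)\le k.$$
The set $T$ only grows during the process, and $\ell_j(T)$ is nondecreasing in $T$ while $j\notin T$. So at the end, every $j\in H\setminus T$ still has $\ell_j(T)>1/96$. Hence $|H\setminus T|\le96k=N/2$.

On $\mathcal E$ we also have $|T|<N/2$, so $|H|<N$. The process therefore stopped because every light $j$ had $\ell_j(T)\le1/96$. Since $M\succeq K'+\lambda I$,
$$\|w_j\|^2=\sup_{x\ne0}\frac{(Ax)_j^2}{x^\top Mx}\le\ell_j(T)\le\frac1{96}.$$

**Part 3.** Let $\phi(\xi,\xi')=2/\sin^2\theta$ if the two columns share a bucket and $|\sin\theta|\ge t$, and let $\phi=0$ otherwise. Fix $i$. For $u<v\le N$, let $\chi_{uv}$ indicate that step $v$ of the process takes place and that $i$ is selected at step $u$ or step $v$. On $\mathcal E$,
$$B_{ii}=\sum_{u<v}\chi_{uv}\,\phi(\xi_u,\xi_v).$$
The indicator $\chi_{uv}$ is determined by $\xi_1,\dots,\xi_{v-1}$. Given these, (13) bounds the expectation of $\phi(\xi_u,\xi_v)$ by $8/(Dt)$. Since $\sum_{u<v}\chi_{uv}\le N$ always, we obtain $\mathbb E[\mathbf 1_{\mathcal E}B_{ii}]\le8N/(Dt)$. □

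### A.2 Proof of Lemma 3

Condition on $\mathcal F$ and assume $\mathcal E$. Relabel the light indices as $1,2,\dots$ and reveal their columns in this order. Let $S^{(j)}$ be $S$ with the light columns after $j$ set to zero. Let $X^{(j)}$ be $X$ with the corresponding rows and columns set to zero. Then $X^{(0)}=0$, the last term of the sequence is $X$, and
$$X^{(j)}-X^{(j-1)}=e_jz_j^\top S^{(j-1)}+(S^{(j-1)})^\top z_je_j^\top,\qquad(S^{(j)})^\top S^{(j)}\preceq\Gamma+X^{(j)}.\tag{14}$$
By (1), the sequence $X^{(j)}$ is a martingale.

**Second moments.** By (14), $\mathbb E\|S^{(j)}v\|^2\le v^\top\Gamma v$ for every fixed $v$. Orthogonality of the increments and (1) give
$$\mathbb E(u^\top Xv)^2\le\frac2D\sum_{j\notin H}\big(u_j^2\,v^\top\Gamma v+v_j^2\,u^\top\Gamma u\big)\le\frac4D(u^\top\Gamma u)(v^\top\Gamma v).$$
Summing over the columns of $P$ and $Q$ proves (2).

**Operator norm.** Stop the martingale $W^\top X^{(j)}W$ as soon as its norm exceeds $1/2$ or its trace exceeds $k$. Let $Y$ be the final value of the stopped martingale, and let $\Delta_j$ be its increments.

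Suppose it has not stopped before step $j$, and put $Z=S^{(j-1)}W$. By (14) and Lemma 2(2),
$$Z^\top Z\preceq\tfrac32I,\qquad\|Z\|_F^2\le3k.$$
With $y=Z^\top z_j$, the increment is $\Delta_j=w_jy^\top+yw_j^\top$. Hence
$$\|\Delta_j\|\le2\sqrt{\tfrac1{96}\cdot\tfrac32}=\tfrac14.$$
The inequality $(P+P^\top)^2\preceq2(PP^\top+P^\top P)$ and (1) give
$$\mathbb E_{j-1}\Delta_j^2\preceq\frac2D\big(3k\,w_jw_j^\top+\|w_j\|^2Z^\top Z\big).$$
We have $\sum_{j\notin H}w_jw_j^\top\preceq W^\top\Gamma W$. So $V=\sum_j\mathbb E_{j-1}\Delta_j^2$ satisfies
$$V\preceq\frac{12k}{D}I,\qquad\operatorname{Tr}V\le\frac{24k^2}{D}.$$

Put $\beta=D/(192k)$. We may assume $\beta\ge e^2$ and $D\ge k^{3/2}$, since otherwise the claim is trivial. Set
$$\vartheta=\log\beta,\qquad g=e^\vartheta-\vartheta-1\le\beta,\qquad\Phi=4\vartheta Y-16gV.$$
Then $16gV\preceq I$ and $16g\operatorname{Tr}V\le2k$. Lemma 1, applied to $4\Delta_j$, gives $\mathbb E\operatorname{Tr}e^\Phi\le n$. For the nonnegative function $\psi(x)=e^x-1-x$, it follows that
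$$\mathbb E\operatorname{Tr}\psi(\Phi)\le-\mathbb E\operatorname{Tr}\Phi\le2k.$$

If $\lambda_{\max}(Y)>1/2$, then $\lambda_{\max}(\Phi)\ge2\log\beta-1\ge3$. Since $\psi(x)\ge e^x/2$ for $x\ge3$, this forces $\operatorname{Tr}\psi(\Phi)\ge\beta^2/(2e)$. Markov's inequality, and the same argument for $-Y$, give
$$\Pr[\|Y\|>\tfrac12]\le\frac{8ek}{\beta^2}=O\Big(\frac{k^3}{D^2}\Big).$$

Finally, before stopping we have $\operatorname{Tr}\Delta_j=2\langle w_j,y\rangle$. Therefore
$$\mathbb E(\operatorname{Tr}Y)^2\le\frac6D\sum_{j\notin H}\|w_j\|^2\le\frac{12k}{D},$$
and $\Pr[\operatorname{Tr}Y>k]\le12/(kD)$.

Outside these two events the martingale never stops, so $Y=W^\top XW$ and its norm is at most $1/2$. Both probabilities are $O(k^{3/2}/D)$. □

### A.3 Proof of Lemma 9

Sampling $k$ indices with replacement changes the probability by at most $k^2/(2d)\le0.005$. For $k\ge1/c_1$, we may increase $q$ so that $q\ge k$ while keeping $q^{j-1}\le c_1k^j$.

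Represent each index by an interval of length $1/d$ in $[0,1)$, and each sample by a uniform point. The classes have total measure at least $1/2$. Cut each class into pieces of measure $1/(4q)$ and discard the remainders. At least $q$ pieces are obtained.

Now take a Poisson number of points, with mean $k/2$. By Chebyshev's inequality, this number exceeds $k$ with probability at most $2/k$. The counts in the pieces are independent Poisson variables with mean $\eta=k/(8q)\le1/8$. Each count is at least $j$ with probability at least $e^{-\eta}\eta^j/6\ge\eta^j/7$. So the probability that no piece receives $j$ points is at most
$$\exp(-q\eta^j/7)\le\exp\big(-1/(3584c_1)\big).$$
For small $c_1$ and large $k$, the three error terms sum to at most $0.01$. □
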